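# Large Stepsize Multiplicative Weights in Congestion Games: Chaos Averages Out on Every Network, but Only for Affine Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *multiplicative weights update* (MWU) with a large constant stepsize can be chaotic in congestion games. On parallel routes with linear costs, its time averages are known to converge to equilibrium nonetheless. We determine how far this extends. In every nonatomic congestion game with affine costs, and for arbitrary stepsizes, the time-averaged costs converge to their equilibrium values at rate $O(\ln T/T)$. So do the time-averaged loads of all resources with nonconstant cost. The logarithm is present exactly when some route is cheapest at equilibrium although no equilibrium uses it. Conversely, every locally Lipschitz cost function that is not affine generates a game in which the time averages have no limit, for an open set of initial conditions.

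## 1 Introduction

MWU is a standard model of learning in games. In a *nonatomic congestion game*, each of finitely many populations $i$ divides a demand $d_i>0$ among a finite set $P_i$ of routes. A route is a subset of a finite set $E$ of resources, and we identify it with its indicator vector. Routes of different populations are treated as distinct. At time $t$, the shares $x_{p,t}$ produce the load vector $f_t:=\sum_i d_i\sum_{p\in P_i}x_{p,t}\,p$ and the cost vector $c(f_t):=(c_e(f_{t,e}))_{e\in E}$. Each population then updates with its own stepsize $\eta_i>0$:

$$
x_{p,t+1}\ \propto\ x_{p,t}\exp\big(-\eta_i\langle c(f_t),p\rangle\big),\qquad p\in P_i. \tag{MWU}
$$

A *Wardrop equilibrium* is a choice of shares under which every population uses only its cheapest routes.

Convergence proofs for MWU usually rest on vanishing regret or on a decreasing potential, and both require small stepsizes. Chotibut et al. (2020) show that, for a fixed stepsize, raising the demand can make MWU chaotic and its regret linear. They also find that, on parallel routes with linear costs, the time average $\bar f_T:=\frac1T\sum_{t<T}f_t$ still converges exactly to equilibrium. To our knowledge, it has remained open whether this holds on general networks, and whether time averages converge at all under nonlinear costs.

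We answer both questions. For affine costs, arbitrary route sets and arbitrary stepsizes, Theorem 1 gives the following.

1. **Time averages.** The averages converge to equilibrium at rate $O(\ln T/T)$. The bound does not deteriorate as the stepsizes grow.
2. **The logarithm.** The error is $\Theta(\ln T/T)$ if the game is degenerate, as defined in Section 2, and $O(1/T)$ otherwise.
3. **Individual iterates.** A route that no equilibrium uses dies out. Every other route keeps a share bounded away from zero.

Two further results show which assumptions matter.

- **General learning rules.** Convergence holds for a broad class of rules that approximately follow the leader (Theorem 4).
- **Nonlinear costs.** If $g$ is not affine, then costs of the form $ag+b$ can make the time averages oscillate forever (Theorem 5).

**Limitations.** We assume exact observation of all route costs. The constant in the fast rate depends on the conditioning of the equilibrium. The games in Theorem 5 are constructed examples with prescribed route sets, and we do not claim that their behavior is typical.

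### 1.1 Related Works

**Large stepsizes in congestion games.** Blum et al. (2006) and Krichene et al. (2015) prove convergence for learners with vanishing regret. Palaiopanos et al. (2017) exhibit cycles and chaos for constant stepsizes. The closest work to ours is Chotibut et al. (2020), who prove convergence of time averages for linear costs on parallel routes. Later work on two routes treats other regularizers (Bielawski et al., 2021), adaptive stepsizes (Vlatakis-Gkaragkounis et al., 2023) and the social cost under monomial costs (Piliouras et al., 2026).

The usual averaging argument first keeps all shares away from zero and then telescopes their logarithms, as in Hofbauer et al. (1987). In a general network the first step fails. Routes overlap, so an abandoned route need not become cheap, and some routes do die out.

**Fictitious play and Frank–Wolfe.** For linear payoffs, averages of exponential weights follow perturbed best-response dynamics (Hofbauer et al., 2009). Once MWU is viewed this way, our preliminary $O(T^{-1/2})$ bound is the standard Frank–Wolfe estimate with averaging steps (Bach et al., 2012). Faster rates for exact best responses are known for herding, where the gradient vanishes at the optimum (Chen et al., 2010; Gelfand et al., 2010), and under conditions such as strict complementarity (Wirth et al., 2023). We need neither condition. Oscillating averages are classical in games without a potential (Shapley, 1964), whereas the games in Theorem 5 have a convex potential.

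**Logistic regression.** Our upper bound uses the split comparator of Wu et al. (2024), in which a shift along a margin direction absorbs the squared step. We also use their restart from a good iterate, and the perceptron argument of Novikoff (1962). The decomposition into a bounded part and a separable part follows Ji and Telgarsky (2019); see also Wu et al. (2023).

## 2 MWU for Affine Costs

**Assumption 1 (Affine costs).** The costs are $c(f)=Af+b$, where $A$ is symmetric and positive semidefinite. Loads are measured in units such that $\sum_i d_i=1$.

Affine congestion games correspond to diagonal $A$. The equilibria are the minimizers of
$$\Phi(f):=\tfrac12\|f\|_A^2+\langle b,f\rangle,\qquad \|f\|_A:=\|A^{1/2}f\|.$$
They form a convex set. By strict convexity in $A^{1/2}f$, they all have the same cost vector $c^*$. For $p\in P_i$, define
$$\Delta_p:=\langle c^*,p\rangle-\min_{q\in P_i}\langle c^*,q\rangle .$$

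A route is *active* if some equilibrium uses it, and *inactive* otherwise. An inactive route with $\Delta_p=0$ is *borderline*. The game is *degenerate* if it has a borderline route. The textbook examples of Pigou and Braess are both degenerate. By convexity, we can fix an equilibrium $x^*$ that uses every active route. Its load is $f^*$.

**Theorem 1 (Affine costs).** *Run (MWU) under Assumption 1, with any stepsizes and any positive initial shares. Let $\eta:=\min_i\eta_i$ and $\delta:=\min_p x_{p,0}$.*

- **Time averages.** *There is a constant $C$, depending only on the game, such that for all $T\ge1$,*
$$\|\bar f_T-f^*\|_A\le\frac CT\Big(1+\frac{\ln(eT/\delta)}{\eta}\Big).$$
- **The logarithm.** *As $T\to\infty$, the error $\|\bar f_T-f^*\|_A$ is $\Theta(\ln T/T)$ if the game is degenerate, and $O(1/T)$ otherwise.*
- **Individual iterates.** *If $p$ is active, then $\inf_t x_{p,t}>0$. If $p$ is borderline, then $x_{p,t}\le(\ln t)^{O(1)}/t$. If $\Delta_p>0$, then $x_{p,t}$ decays exponentially.*

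*Constants in the last two items may depend on the game, the stepsizes and $\delta$.*

Appendix A contains the proof. Since the average cost vector equals $A\bar f_T+b$, the theorem controls the average cost of every route. For diagonal $A$, it also controls the average load of every resource with nonconstant cost.

**The role of the stepsize.** The first bound improves as $\eta$ grows, and it is $O(1/T)$ once $\eta\ge\ln(eT/\delta)$. No rate $o(1/T)$ is possible while the costs keep oscillating, because differencing $T(\bar f_T-f^*)$ would then give $\|f_t-f^*\|_A\to0$.

Regret bounds cannot yield Theorem 1. The demand-weighted average regret is at least the variance $\frac1T\sum_{t<T}\|f_t-\bar f_T\|_A^2$, which need not vanish.

With one population whose routes are the coordinate vectors, MWU is the exponentiated gradient method. This gives the following consequence, proved in Appendix B.

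**Corollary 2 (Convex quadratics).** *Let $\Phi$ be a convex quadratic on the simplex. For every constant stepsize and every interior initialization, exponentiated gradient satisfies*
$$\Phi\Big(\frac1T\sum_{t=T}^{2T-1}x_t\Big)-\min\Phi=O\Big(\frac{\ln^2T}{T^2}\Big).$$
*The constant depends on $\Phi$, the stepsize and the initialization.*

**A proof technique.** We bound the accumulated error $w_t:=A^{1/2}\sum_{s<t}(f_s-f^*)$. Exchanges among active routes move $w_t$ within a subspace $S$, possibly forever. Only inactive routes move it in $S^\perp$.

We measure distance to a comparator $u\in S^\perp$ in two ways. When the component of $w_t$ in $S$ is large, the full distance does not increase. When that component is small, the distance within $S^\perp$ barely increases, provided $u$ is shifted far enough along a margin direction. The maximum of the two squared distances, with an offset added to the second, is therefore almost nonincreasing for every stepsize.

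## 3 General Learning Rules

Let $z_t:=\sum_{s<t}c(f_s)$. For $p\in P_i$, define its flow and its *lag* by
$$\lambda_{p,t}:=d_ix_{p,t},\qquad G_{p,t}:=\langle z_t,p\rangle-\min_{q\in P_i}\langle z_t,q\rangle .$$
A route with zero lag is a *leader*. We now allow any sequence of shares that puts little flow on routes with a large lag.

**Assumption 2 (Bounded mean lag).** The function
$$\psi(\theta):=\sup_{t\ge0}\sum_p\lambda_{p,t}\,(G_{p,t}-\theta)_+,\qquad\theta\ge0,$$
is finite at $\theta=0$.

Since $\psi(0)\le\theta+\psi(\theta)$, finiteness at any one point suffices. The main example is *follow the regularized leader*, in which population $i$ minimizes $\eta_i\sum_px_p\langle z_t,p\rangle+\Omega_i(x)$ over its simplex.

**Proposition 3 (Examples).** *Assumption 2 holds for all stepsizes in each of these cases.*

1. *For MWU, $\psi(\theta)\le e^{-\eta\theta}/(\eta\delta)$.*
2. *If each $\Omega_i$ is continuously differentiable on a neighborhood of the simplex, then $\psi(\theta)=0$ for large $\theta$. This includes the Euclidean regularizer and $\Omega_i=0$.*
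3. *For the Tsallis regularizer $\Omega_i(x)=-\sum_px_p^\kappa/\kappa$ with $0<\kappa<1$, we have $\psi(\theta)=O(\theta^{-\kappa/(1-\kappa)})$.*

**Theorem 4 (General rules).** *Suppose Assumptions 1 and 2 hold, and let $R:=\max_i\max_{p,q\in P_i}\|p-q\|_A$. There is a constant $C$, depending only on the game, such that for all $T\ge1$ and $\theta\ge0$,*
$$\|\bar f_T-f^*\|_A\le\min\Bigg\{\sqrt{\frac{R^2+2\psi(0)}T},\ \ \frac CT\Big(1+\psi(0)+\theta+\sqrt{T\psi(\theta)}\Big)\Bigg\}.$$

Both results are proved in Appendix C. Different populations may use different rules. The rules in item 2 achieve $O(1/T)$ even in degenerate games. For item 3, the choice $\theta=T^{(1-\kappa)/(2-\kappa)}$ gives $O(T^{-1/(2-\kappa)})$.

## 4 Nonlinear Costs

Under nonlinear costs, one might expect oscillation merely to shift the limit of the time averages. The next theorem shows that the limit can fail to exist.

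**Theorem 5 (Nonlinear costs).** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, locally Lipschitz and not affine. For every $\eta>0$, there is a congestion game with the following properties.*

- **The game.** *Every cost function has the form $ag+b$ with $a,b\ge0$. Every population has at most two routes. The numbers of populations and resources depend only on $g$.*
- **Nonconvergence.** *From a nonempty open set of initial shares, (MWU) with the common stepsize $\eta$ has time-averaged costs that do not converge and time-averaged loads that do not converge.*

Appendix D contains the proof. The theorem covers quadratic costs and the quartic costs commonly used for road traffic. Together with Theorem 1, it gives a characterization among such functions $g$: *the time-averaged costs of MWU converge in all games with costs $ag+b$ if and only if $g$ is affine.*

**The mechanism.** A large population, which we call a clock, oscillates between two resources in a three-step pattern. It keeps the difference of their cumulative costs bounded. A small population that chooses between these two resources therefore feels no net force from them.

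Its choice still changes their common average cost, because the clock visits two loads at which $g$ has different slopes. Another population can respond to that cost. Influence thus flows in one direction only, although the game has a potential. We arrange such influences into an expanding spiral.

## 5 Conclusion

With affine costs, the oscillations of large stepsize MWU average out on every network, and the surviving routes are exactly those used in some equilibrium. For every other locally Lipschitz cost function, the averages can oscillate forever. It remains open whether the constant in Theorem 1 can be made polynomial in the size of a single-commodity network, and which network topologies exclude the behavior in Theorem 5.

## References

- F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
- J. Bielawski, T. Chotibut, F. Falniowski, G. Kosiorowski, M. Misiurewicz, G. Piliouras. Follow-the-regularized-leader routes to chaos in routing games. *ICML*, 2021.
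- A. Blum, E. Even-Dar, K. Ligett. Routing without regret. *PODC*, 2006.
- Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. *UAI*, 2010.
- T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games: When is price of anarchy too optimistic? *NeurIPS*, 2020.
- A. Gelfand, Y. Chen, L. van der Maaten, M. Welling. On herding and the perceptron cycling theorem. *NeurIPS*, 2010.
- J. Hofbauer, V. Hutson, W. Jansen. Coexistence for systems governed by difference equations of Lotka–Volterra type. *J. Math. Biol.*, 1987.
- J. Hofbauer, S. Sorin, Y. Viossat. Time average replicator and best-reply dynamics. *Math. Oper. Res.*, 2009.
- Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- W. Krichene, B. Drighès, A. Bayen. Online learning of Nash equilibria in congestion games. *SIAM J. Control Optim.*, 2015.
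- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*, 2017.
- G. Piliouras, I. Gemp, S. Liu, L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.
- L. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.
- E.-V. Vlatakis-Gkaragkounis, K. Metaxas, L. Flokas, G. Piliouras. Chaos persists in large-scale multi-agent learning despite adaptive learning rates. arXiv:2306.01032, 2023.
- E. Wirth, T. Kerdreux, S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
- J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
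- J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

## Appendix A. Proof of Theorem 1

We use the notation of Section 3. Lemmas 6–9 need only Assumptions 1 and 2. For $p\in P_i$, define
$$\phi_p:=A^{1/2}\Big(p-\sum_{q\in P_i}x^*_q\,q\Big).$$
Then $\|\phi_p\|\le R$ and $\sum_{p\in P_i}x_p^*\phi_p=0$. The accumulated error satisfies
$$w_0=0,\qquad w_{t+1}=w_t+\sum_p\lambda_{p,t}\phi_p,\qquad\|w_T\|=T\|\bar f_T-f^*\|_A.$$
The flows sum to one, so $\|w_{t+1}-w_t\|\le R$.

Let $S$ be the span of the $\phi_p$ over active routes. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $S$ and $S^\perp$. Write $\mu_t$ for the total flow on inactive routes, and set
$$H_i(w):=\max_{q\in P_i\text{ active}}\langle-w,\phi_q\rangle .$$
The identity $\sum_qx_q^*\phi_q=0$ gives $0\le H_i(w)\le R\|\Pi w\|$.

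Since $z_t=A^{1/2}w_t+tc^*$, the lag of $p\in P_i$ is
$$G_{p,t}=\langle w_t,\phi_p\rangle+t\Delta_p+h_{i,t},\qquad h_{i,t}:=\max_{q\in P_i}\big(\langle-w_t,\phi_q\rangle-t\Delta_q\big). \tag{1}$$
Active routes have $\Delta_q=0$, so $H_i(w_t)\le h_{i,t}\le R\|w_t\|$.

**Lemma 6 (Geometry of the equilibrium).** *There are $r,\gamma>0$ and $v\in S^\perp$ with $\|v\|\le1$ such that $\sum_id_iH_i(w)\ge r\|\Pi w\|$ for all $w$, and $\langle v,\phi_p\rangle\ge\gamma$ for every borderline route $p$.*

*Proof.* The sum $\sum_id_iH_i(w)$ is continuous, positively homogeneous and depends only on $\Pi w$. Suppose it vanishes at $w\in S$. Then $\langle w,\phi_q\rangle\ge0$ for every active $q$. Within each population, a combination of these numbers with the positive weights $x_q^*$ is zero. So they all vanish, and $w=0$. Compactness of the unit sphere of $S$ gives $r$. If $S=\{0\}$, take $r=1$.

If there is no borderline route, take $v=0$ and $\gamma=1$. Otherwise, we claim that the convex hull of the vectors $\Pi^\perp\phi_p$, over borderline $p$, does not contain zero.

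If it did, we would have $\sum_p\alpha_p\phi_p=0$ for coefficients that are nonnegative and not all zero on borderline routes, real on active routes, and zero elsewhere. Define
$$\lambda_p:=\Big(d_i-\varepsilon\sum_{q\in P_i}\alpha_q\Big)x_p^*+\varepsilon\alpha_p,\qquad p\in P_i.$$
For small $\varepsilon>0$, these flows are feasible and satisfy $\sum_p\lambda_p\phi_p=0$. They therefore produce the costs $c^*$, and they use only routes with $\Delta_p=0$. This is an equilibrium that uses an inactive route, a contradiction.

Let $\gamma v$, with $\|v\|=1$, be the point of the hull closest to zero. It has the required property. ∎

From now on, set
$$B:=R^2+2\psi(0),\qquad M:=R+\frac B{2r},\qquad K:=R(M+2R).$$

**Lemma 7 (The full distance).** *If $\langle u,\phi_p\rangle+t\Delta_p\ge0$ for every route $p$, then*
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+B-2r\|\Pi w_t\|.$$
*In particular, $\|w_T\|^2+2r\sum_{t<T}\|\Pi w_t\|\le BT$.*

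*Proof.* By (1) and Lemma 6,
$$\sum_p\lambda_{p,t}\langle w_t-u,\phi_p\rangle\le\sum_p\lambda_{p,t}G_{p,t}-\sum_id_ih_{i,t}\le\psi(0)-r\|\Pi w_t\|.$$
Expand the square and use $\|w_{t+1}-w_t\|\le R$. For the second claim, take $u=0$ and sum over $t$. ∎

The next lemma removes the linear growth in Lemma 7. Its comparator must clear two thresholds. The threshold $\theta_i$ handles the lags, and the shift $K$ absorbs both the squared step and the oscillation in $S$.

**Lemma 8 (Combining the two distances).** *Let $u\in S^\perp$, $s\le T$ and $\theta_i\ge0$. Suppose that*
$$\langle u,\phi_p\rangle+s\Delta_p\ge\theta_i+K\quad\text{for every $i$ and every inactive }p\in P_i.$$
*Then, with $\varepsilon_t:=\sum_i\sum_{p\in P_i}\lambda_{p,t}(G_{p,t}-\theta_i)_+$,*
$$\|w_T-u\|^2\le\|w_s-u\|^2+M^2+2\sum_{t=s}^{T-1}\varepsilon_t .$$

*Proof.* Define
$$V_t:=\|\Pi^\perp w_t-u\|^2+\max\{\|\Pi w_t\|^2,M^2\}.$$
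Then $\|w_t-u\|^2\le V_t\le\|w_t-u\|^2+M^2$. It suffices to show $V_{t+1}\le V_t+2\varepsilon_t$ for $t\ge s$.

*Case 1: $\|\Pi w_{t+1}\|>M$.* Then $\|\Pi w_t\|\ge B/(2r)$. The hypothesis of Lemma 7 holds with equality on active routes, and by assumption on inactive ones. Hence
$$V_{t+1}=\|w_{t+1}-u\|^2\le\|w_t-u\|^2\le V_t.$$

*Case 2: $\|\Pi w_{t+1}\|\le M$.* The second term of $V$ does not increase, and $\|\Pi w_t\|\le M+R$. Only inactive routes move $\Pi^\perp w_t$, so its squared step is at most $R^2\mu_t^2\le R^2\mu_t$. For inactive $p\in P_i$, equation (1) gives
$$\langle\Pi^\perp w_t-u,\phi_p\rangle=\langle w_t-u,\phi_p\rangle-\langle\Pi w_t,\phi_p\rangle\le G_{p,t}-\theta_i-K+R(M+R).$$
The right side equals $G_{p,t}-\theta_i-R^2$. The first term of $V$ therefore increases by at most
$$2\sum_i\sum_{p\in P_i\text{ inactive}}\lambda_{p,t}(G_{p,t}-\theta_i-R^2)+R^2\mu_t\le2\varepsilon_t.\qquad∎$$

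**Lemma 9 (Accumulated error).** *There is a constant $C$, depending only on the game, such that for all $T\ge1$ and $\theta\ge0$,*
$$\|w_T\|\le C\big(1+\psi(0)+\theta+\sqrt{T\psi(\theta)}\big).$$

*Proof.* Let $\Delta$ be the smallest positive $\Delta_p$, or $1$ if there is none. Choose
$$u:=\frac{\theta+K}\gamma\,v,\qquad s:=\Big\lceil\frac{(\theta+K)(1+R/\gamma)}\Delta\Big\rceil .$$
The hypothesis of Lemma 8 holds with $\theta_i=\theta$. For borderline routes this follows from Lemma 6. For the other inactive routes it follows from $\langle u,\phi_p\rangle\ge-R\|u\|$ and the choice of $s$.

For $T\ge s$, Lemmas 7 and 8 give
$$\|w_T\|\le\frac{2(\theta+K)}\gamma+\sqrt{Bs}+M+\sqrt{2T\psi(\theta)}.$$
For $T<s$, Lemma 7 gives the same bound. Each of $B$, $M$, $K$ and $s$ is at most a game-dependent multiple of $1+\psi(0)+\theta$. ∎

We now specialize to MWU, for which
$$x_{p,t}=\frac{x_{p,0}e^{-\eta_iG_{p,t}}}{\sum_{q\in P_i}x_{q,0}e^{-\eta_iG_{q,t}}}.$$
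The denominator lies in $[\delta,1]$, so
$$\delta e^{-\eta_iG_{p,t}}\le x_{p,t}\le\frac{x_{p,0}}\delta e^{-\eta_iG_{p,t}}. \tag{2}$$
In particular, every leader has share at least $\delta$. Since $(G-\theta)e^{-\eta_iG}\le e^{-\eta_i\theta}/\eta_i$, we also have
$$\sum_{p\in P_i}x_{p,t}(G_{p,t}-\theta)_+\le\frac{e^{-\eta_i\theta}}{\eta_i\delta}. \tag{3}$$

Taking $\theta=\ln(1/\delta)/\eta$ in (3) shows that $\psi(0)\le\ln(e/\delta)/\eta$. Lemma 9 with $\theta=\ln(T/\delta)/\eta$ then yields, after enlarging $C$,
$$\|w_T\|\le C\big(1+\ln(eT/\delta)/\eta\big). \tag{4}$$
In the rest of this appendix, constants may also depend on the stepsizes and on $\delta$.

**Lemma 10 (Inactive routes).** *If $\Delta_p>0$, then $x_{p,T}$ decays exponentially. If $p$ is borderline, then $x_{p,T}\le(\ln T)^{O(1)}/T$.*

*Proof.* By (1), $G_{p,T}\ge T\Delta_p-R\|w_T\|$. The first claim follows from (2) and (4).

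For the second claim, we first find a good time from which to restart. Lemma 6 and the first claim give
$$\langle v,w_T\rangle\ge\gamma\sum_{t<T}\mu_t-O(1).$$
So $\sum_{t<T}\mu_t=O(\ln T)$ by (4). Also, $\sum_{t<T}\|\Pi w_t\|=O(T)$ by Lemma 7. Averaging $\|\Pi w_t\|+T\mu_t/\ln T$ over $T/2\le t<T$, we find a time $s$ in this range with
$$\|\Pi w_s\|=O(1),\qquad\mu_s=O(\ln T/T).$$

For large $T$, every inactive share at time $s$ is below $\delta$. Thus all leaders are active, and $h_{i,s}\le R\|\Pi w_s\|=O(1)$. For borderline $p\in P_i$, equations (1) and (2) now give
$$\langle\Pi^\perp w_s,\phi_p\rangle=G_{p,s}-h_{i,s}-\langle\Pi w_s,\phi_p\rangle\ge\frac{\ln T-\ln\ln T}{\eta_i}-O(1).$$

Set $\theta_i:=\ln(T/\delta)/\eta_i$ and $u:=\Pi^\perp w_s+(C'\ln\ln T)v$, for a sufficiently large constant $C'$. The hypothesis of Lemma 8 holds for borderline routes by the last display. It holds for the other inactive routes because $\|u\|=O(\ln T)$ and $s\ge T/2$.

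By (3), $\varepsilon_t\le1/(\eta T)$. Since $\|w_s-u\|=O(\ln\ln T)$, Lemma 8 gives $\|w_T-u\|=O(\ln\ln T)$. For borderline $p\in P_i$, it follows that
$$G_{p,T}\ge\langle w_T,\phi_p\rangle\ge\theta_i-O(\ln\ln T).$$
Apply (2). ∎

**Lemma 11 (Active routes).** *The sequence $\Pi w_t$ is bounded, and $\inf_tx_{p,t}>0$ for every active $p$.*

*Proof.* For active $p\in P_i$, equation (1) gives $\langle\Pi w_t,\phi_p\rangle\le G_{p,t}-H_i(w_t)$. For inactive $p\in P_i$, we have $\langle\Pi w_t,\phi_p\rangle\le2R\|\Pi w_t\|-H_i(w_t)$. Summing against the flows gives
$$\|\Pi w_{t+1}\|^2\le\|\Pi w_t\|^2+B-2(r-2R\mu_t)\|\Pi w_t\|.$$
By Lemma 10, $4R\mu_t\le r$ for all large $t$. From then on, $\|\Pi w_t\|$ can increase only when it is at most $B/r$, and then by at most $R$. It is therefore bounded.

For large $t$ all leaders are active, so every active route has $G_{p,t}\le2R\|\Pi w_t\|$. The lower bound in (2) completes the proof. ∎

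*Proof of Theorem 1.* The first item is (4), and the third consists of Lemmas 10 and 11.

If the game is not degenerate, then $\sum_t\mu_t<\infty$ by Lemma 10. Hence $\Pi^\perp w_t$ is bounded, and Lemma 11 gives $\|w_T\|=O(1)$.

If some $p\in P_i$ is borderline, then (1), (2) and Lemma 10 give
$$2R\|w_T\|\ge G_{p,T}\ge\frac{\ln(\delta/x_{p,T})}{\eta_i}\ge(1-o(1))\frac{\ln T}{\eta_i}.$$
Together with (4), this shows $\|w_T\|=\Theta(\ln T)$. ∎

## Appendix B. Proof of Corollary 2

Here $f_t=x_t$. Expanding $\Phi$ at $f^*$ shows that the suboptimality equals
$$\frac1T\sum_{t=T}^{2T-1}\sum_px_{p,t}\Delta_p+\frac{\|w_{2T}-w_T\|^2}{2T^2}.$$
The first term decays exponentially by Lemma 10. The second is $O(\ln^2T/T^2)$ by (4). ∎

## Appendix C. Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3.* Item 1 follows from (3), whose derivation does not use the form of the costs. For the other items, let $q\in P_i$ be a leader.

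For item 2, first-order optimality shows that $x_{p,t}>0$ implies $\eta_iG_{p,t}\le\partial_q\Omega_i-\partial_p\Omega_i$. The right side is bounded on the simplex.

For item 3, the minimizer is interior and satisfies $x_{p,t}^{\kappa-1}=\eta_iG_{p,t}+x_{q,t}^{\kappa-1}$. Whenever $G_{p,t}>\theta>0$, this gives
$$x_{p,t}G_{p,t}\le\eta_i^{-1/(1-\kappa)}\theta^{-\kappa/(1-\kappa)}.$$
Sum over the finitely many routes. ∎

*Proof of Theorem 4.* The two bounds are Lemma 7 and Lemma 9, together with $\|w_T\|=T\|\bar f_T-f^*\|_A$. ∎

## Appendix D. Proof of Theorem 5

Notation in this appendix is local. Multiplying all costs by a constant has the same effect as multiplying $\eta$ by it, and it preserves the form $ag+b$. It therefore suffices to construct the game for one large $\eta$.

A locally Lipschitz function whose derivative is almost everywhere constant is affine. So there are points of differentiability $0<u_0<u_1$ with
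$$\alpha:=g'(u_0)\ne\beta:=g'(u_1).$$
Put $D:=u_1-u_0$ and $\Gamma:=g(u_1)-g(u_0)$. We have $\Gamma>0$, since otherwise both derivatives would vanish. Fix
$$\bar\alpha:=\max\{\alpha,\beta\},\qquad\nu:=\alpha+\frac\beta2,\qquad\sigma:=\operatorname{sign}(\beta-\alpha),$$
$$n:=\Big\lceil200\Big(1+\frac{6\bar\alpha^2}{|\beta^2-\alpha^2|}\Big)\Big\rceil,\qquad\varepsilon:=\frac1{48n\bar\alpha},\qquad\kappa:=\frac{\varepsilon n|\beta^2-\alpha^2|}{4\nu}.$$

### D.1 The game

There are $4n$ small populations, which we call *drifters*. Each has demand $\varepsilon/\eta$ and two routes, $+$ and $-$. They form four blocks of size $n$. Blocks 1 and 2 make up group 1, and blocks 3 and 4 make up group 2.

Each drifter $j$ has three associated resources:

- $e_j$, with cost $g(\cdot)$;
- $e_j'$, with cost $\frac12\big(g(\cdot)+g(u_0)\big)+\frac1{3\eta}$;
- $o_j$, with a constant cost $\omega_j>0$ that is chosen in Lemma 13.

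A background population of demand $u_0$ has a single route, consisting of all $e_j$ and $e_j'$. For each $j$, a *clock* population of demand $D$ chooses between $\{e_j\}$ and $\{e_j'\}$.

Route $+$ of drifter $j$ contains $o_j$, and its route $-$ contains $e_j'$. The remaining incidences are determined by the signs $s_{jj'}$ in this table.

| | $j'$ in block 1 | block 2 | block 3 | block 4 |
|---|:-:|:-:|:-:|:-:|
| $j$ in group 1 | $+1$ | $0$ | $-1$ | $-1$ |
| $j$ in group 2 | $+1$ | $+1$ | $+1$ | $0$ |

Let $j'\ne j$. If $\sigma s_{jj'}=1$, add $e_j$ to route $+$ of $j'$ and add $e_j'$ to its route $-$. If $\sigma s_{jj'}=-1$, do the reverse. If $s_{jj'}=0$, add neither.

Let $y_{j,t}$ be the log-odds of route $+$ for drifter $j$. The difference of its two shares is $m_{j,t}:=\tanh(y_{j,t}/2)$. Let $\ell_{j,t}$ be the log-odds of $e_j$ for clock $j$, and set
$$Y_{j,k}:=\ell_{j,3k}+\ln(\eta D\nu).$$
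Finally, let $Q_{j,k}$ and $Q'_{j,k}$ be $\eta$ times the total costs of $e_j$ and $e_j'$ over the rounds $3k,3k+1,3k+2$. The update rule gives
$$Y_{j,k+1}-Y_{j,k}=Q'_{j,k}-Q_{j,k}. \tag{5}$$

### D.2 The clocks

Fix $j$ and drop it from the notation. Let $a_t/\eta$ and $a_t'/\eta$ be the total drifter loads on $e_j$ and $e_j'$, so that $a_t,a_t'\in[0,4n\varepsilon]$. In this subsection, $O(1)$ and $o(1)$ refer to $\eta\to\infty$. They are uniform over $Y_k\in[-1,\frac12]$ and over all drifter shares.

**Lemma 12 (The clock keeps its phase).** *For large $\eta$, if $Y_k\in[-1,\frac12]$, then $Y_{k+1}\in[-1,\frac12]$, whatever the drifters do.*

*Proof.* Let $x_t$ be the clock's share on $e_j$. The loads on the two resources are
$$u_0+Dx_t+a_t/\eta\qquad\text{and}\qquad u_1-Dx_t+a_t'/\eta.$$
Put $\xi:=\eta Dx_{3k}$, so that $\nu\xi=e^{Y_k}+o(1)$. The following table lists $\eta\,(\text{cost}-g(u_0))$, up to $o(1)$.

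| round $t$ | $e_j$ | $e_j'$ |
|---|---|---|
| $3k$ | $\alpha(\xi+a_t)$ | $\frac{\eta\Gamma}2+\frac\beta2(a_t'-\xi)+\frac13$ |
| $3k+1$ | $\eta\Gamma+\beta a_t$ | $\frac\alpha2a_t'+\frac13$ |
| $3k+2$ | $\alpha a_t$ | $\frac{\eta\Gamma}2+\frac\beta2a_t'+\frac13$ |

Each row uses the differentiability of $g$ at $u_0$ and $u_1$. The first row gives $\ell_{3k+1}=\eta\Gamma/2-\ln\eta+O(1)$. Hence $\eta(1-x_{3k+1})=o(1)$, which justifies the second row. The second gives $\ell_{3k+2}=-\eta\Gamma/2-\ln\eta+O(1)$. Hence $\eta x_{3k+2}=o(1)$, which justifies the third.

Let $N:=\eta(3g(u_0)+\Gamma)$. Summing over the three rounds,
$$
\begin{aligned}
Q_k&=N+\alpha\xi+\alpha\textstyle\sum_ta_t+(\beta-\alpha)a_{3k+1}+o(1),\\
Q_k'&=N+1-\tfrac\beta2\xi+\tfrac\beta2\textstyle\sum_ta_t'-\tfrac{\beta-\alpha}2a'_{3k+1}+o(1).
\end{aligned}\tag{6}
$$
By (5), $Y_{k+1}=Y_k+1-e^{Y_k}+\zeta$, where $|\zeta|\le12n\varepsilon\bar\alpha+o(1)\le\frac12$.

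The inequality $e^Y\ge1+Y$ gives $Y_{k+1}\le\frac12$. The concave function $Y+\frac12-e^Y$ exceeds $-1$ at both $Y=-1$ and $Y=\frac12$, which gives $Y_{k+1}\ge-1$. ∎

**Lemma 13 (One-way influence).** *For large $\eta$, there is $\omega_j>0$ such that, whenever $Y_k\in[-1,\frac12]$,*
$$Q_k'-3\eta\omega_j=\kappa\Big(\frac1n\sum_{j'}s_{jj'}m_{j',3k+1}+\rho_k\Big)+\frac\beta{2\nu}(Y_{k+1}-Y_k),\qquad|\rho_k|\le\frac1{100}.$$

*Proof.* Let $n_j$ be the number of $j'\ne j$ with $s_{jj'}\ne0$, and put $X_t:=\sum_{j'\ne j}s_{jj'}m_{j',t}$. By construction,
$$a_t=\frac\varepsilon2(n_j+\sigma X_t),\qquad a_t'=\frac\varepsilon2(n_j-\sigma X_t)+b_t,$$
where $b_t\in[0,\varepsilon]$ is the contribution of drifter $j$ itself.

The combination $\frac\beta2Q_k+\alpha Q_k'$ eliminates $\xi$ from (6). Substituting for $a_t$ and $a_t'$ gives
$$\tfrac\beta2Q_k+\alpha Q_k'=\nu N_j+\frac\varepsilon4|\beta^2-\alpha^2|X_{3k+1}+\frac\alpha2\big(\beta b_{3k}+\alpha b_{3k+1}+\beta b_{3k+2}\big)+o(1).$$
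Here $N_j=N+O(1)$ does not depend on the state. Set $\omega_j:=N_j/(3\eta)$, which is positive for large $\eta$. By (5),
$$Q_k'=\frac1\nu\Big(\tfrac\beta2Q_k+\alpha Q_k'\Big)+\frac\beta{2\nu}(Y_{k+1}-Y_k).$$
This is the claimed formula. The error comes from the term $j'=j$, the terms $b_t$ and the $o(1)$. It satisfies
$$|\rho_k|\le\frac1n+\frac{6\bar\alpha^2}{n|\beta^2-\alpha^2|}+o(1)\le\frac1{200}+o(1).\qquad∎$$

### D.3 The spiral

Fix $\eta$ large enough for Lemmas 12 and 13. This fixes the game. Let $\bar m_1,\dots,\bar m_4\in[-1,1]$ be the block averages of $m_{j,3k+1}$. Given $Z(0)\in\mathbb R^2$, define
$$
\begin{aligned}
Z_1(k+1)&:=Z_1(k)+\bar m_1-\bar m_3-\bar m_4,\\
Z_2(k+1)&:=Z_2(k)+\bar m_1+\bar m_2+\bar m_3.
\end{aligned}\tag{7}
$$
Write $G(j)$ for the group of $j$. Our open set of initial conditions is given by
$$Y_{j,0}\in(-1,\tfrac12),\qquad|y_{j,0}-\kappa Z_{G(j)}(0)|<1\qquad\text{for all }j.$$
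By Lemma 12, every $Y_{j,k}$ stays in $[-1,\frac12]$.

Over three rounds, $y_j$ changes by $Q'_{j,k}-3\eta\omega_j$, plus terms $\pm(Q'_{j',k}-Q_{j',k})$ with fixed signs. By (5), the latter terms telescope to a bounded quantity. Therefore
$$y_{j,3k}-y_{j,0}=\sum_{l<k}(Q'_{j,l}-3\eta\omega_j)+O(1). \tag{8}$$
The one-step increments of $y_j$ are bounded, because feasible loads are bounded. With Lemma 13, this gives a constant $C_0$, independent of $k$ and $Z(0)$, such that
$$\big|y_{j,t}/\kappa-Z_{G(j)}(k)\big|\le C_0+k/100,\qquad t\in\{3k,3k+1\}. \tag{9}$$

Choose $C_1>C_0$ with $\tanh(\kappa(C_1-C_0)/2)\ge7/8$. Then, for either sign,
$$\pm Z_G(k)\ge C_1+k/100\quad\Longrightarrow\quad\pm\bar m_l\ge7/8\ \text{ for both blocks $l$ of group }G. \tag{10}$$
We take $Z(0):=(5C_1,0)$.

**Lemma 14 (Expansion).** *For all $k$, $\max\{|Z_1(k)|,|Z_2(k)|\}\ge k/6$.*

*Proof.* Let $H:=\max\{|2Z_1+Z_2|,\,|2Z_2-Z_1|\}$. We show by induction that $H(k)\ge5C_1+k/2$. This holds at $k=0$, and it implies the lemma. Relations (7) and (10) are symmetric under a global change of sign, so two cases suffice.

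If $H=2Z_1+Z_2$, then $5Z_1=2H-(2Z_2-Z_1)\ge H$. By (10), $\bar m_1,\bar m_2\ge7/8$. So $2Z_1+Z_2$ increases by
$$3\bar m_1+\bar m_2-\bar m_3-2\bar m_4\ge\tfrac12.$$

If $H=2Z_2-Z_1$, then $5Z_2=2H+(2Z_1+Z_2)\ge H$. By (10), $\bar m_3,\bar m_4\ge7/8$. So $2Z_2-Z_1$ increases by
$$\bar m_1+2\bar m_2+3\bar m_3+\bar m_4\ge\tfrac12.\qquad∎$$

**Lemma 15 (Rotation).** *Each of $Z_1,Z_2,-Z_1,-Z_2$ is at least $k/10$ for infinitely many $k$.*

*Proof.* Regard this list as cyclic. Let $U$ be an entry and $U'$ its successor. The predecessor of $U$ is then $-U'$. For large $k$, relations (7) and (10) give
$$U(k)\ge k/10\quad\Longrightarrow\quad U'(k+1)\ge U'(k)+3/4. \tag{11}$$

By Lemma 14, some entry is at least $k/10$ infinitely often. It suffices to pass this property from $U$ to $U'$. Suppose that $U$ has the property but $U'(k)<k/10$ for all large $k$. Take a large $k$ with $U(k)\ge k/10$.

- If $U(k)\ge k/6$, then $U(k+1)\ge k/6-3\ge(k+1)/10$.
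- Otherwise, Lemma 14 forces $-U'(k)\ge k/6$. Applying (11) to $-U'$ gives $U(k+1)\ge U(k)+3/4\ge(k+1)/10$.

Thus $U(k)\ge k/10$ for all large $k$. By (11), $U'(k)\ge k/2$ eventually, a contradiction. ∎

*Proof of Theorem 5.* Fix any drifter $j$. By (9) and Lemma 15, $y_{j,3k}\ge\kappa k/20$ for infinitely many $k$, and $y_{j,3k}\le-\kappa k/20$ for infinitely many $k$. By (8), the time-averaged cost of $e_j'$ has no limit.

Since $y_j$ has bounded increments, there is $c>0$ such that $m_{j,t}\to1$ uniformly on the windows $3k\le t\le3(1+c)k$ along the first sequence. Likewise, $m_{j,t}\to-1$ on these windows along the second sequence. If the time averages of $m_{j,t}$ converged, the averages over both families of windows would share that limit, which is impossible. The load of $o_j$ is $\varepsilon(1+m_{j,t})/(2\eta)$, so its time average has no limit either. ∎
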